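# CYCLIC PARTIAL BLOCK PRICING FOR BLOCK-ANGULAR LINEAR PROGRAMS: EXPONENTIAL SIMPLEX PATHS WITH ONE COUPLING CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## Abstract

Winkler's Partial Block Pricing strategy makes simplex iterations cheap by pricing one block at a time. It is shown that, with the blocks taken in cyclic order, the strategy can need exponentially many pivots from a given feasible basis when there is a single coupling constraint and every block is one equation in at most four variables. Examples are given for every limit on the number of pivots per visit to a block. With one pivot per visit, deciding whether a given basis is reached is PSPACE-complete. These results use the most negative reduced cost criterion and unequal coefficients in the block equations.

For unit coefficients, generic data, and visits that last until the block prices out, a quadratic bound is proved for one coupling constraint. It does not extend to two. A problem with two constraints and k bounded variables is constructed on which Winkler's Coupling Constraints Algorithm with cyclic pricing, from its own start, takes more than k·2^{k/4−5} pivots. Full pricing takes at most 4k.

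# CHAPTER 1. GENERAL

## 1.1. Introduction and Summary

Large linear models often consist of many small subsystems joined by a few common constraints. Winkler [11] factorizes the basis of such a problem so that the prices for one block require only that block's inverse and a small Working Basis. His Coupling Constraints Algorithm (CCA) first optimizes the blocks separately and then prices one block at a time. He calls this strategy Partial Block Pricing (PBP).

In Sections 5.5 and 5.6-5 of [11] he notes that pricing few columns may increase the number of iterations, and leaves the matter to experiment. One might expect the increase to be moderate when both the blocks and the Working Basis have bounded size. Indeed, the problems considered below can be solved by other methods in a linear number of arithmetic operations (Dyer [5], Zemel [12]).

Exponential simplex paths go back to Klee and Minty [9]. The closest earlier result is the exponential bound of Avis and Friedmann [2] for Cunningham's round-robin rule [3], obtained from Markov decision processes. Thomas [10] treats that rule on abstract cubes. Disser and Skutella [4] showed that predicting a simplex path can be NP-hard. PSPACE-completeness was proved by Adler, Papadimitriou and Rubinstein [1] for a specially designed rule, and by Fearnley and Savani [6] for Dantzig's rule. None of these results bounds the number of coupling constraints. We know of no earlier superpolynomial bound for cyclic pricing with bounded blocks and bounded coupling.

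Write PBP(t) for the strategy that visits the k blocks cyclically and makes at most t pivots per visit, each on the most negative reduced cost in the block.

In Chapter 2 we construct, for every t including t = ∞, problems with one coupling constraint on which PBP(t) makes at least 2^{k/4−5} pivots from a given feasible basis. Each block is one equation with at most four suitably scaled columns. For t ≥ 2 three columns suffice.

Chapter 3 shows that for t = 1 such problems can simulate any polynomial-space computation.

Chapter 4 removes the scaling. For generic problems with one coupling constraint and unit block coefficients, PBP(∞) needs only quadratically many pivots. With two coupling constraints the exponential bound returns, for every t, every scaling and every criterion within the block. In particular, Cunningham's rule is exponential on a box cut by two equations.

Three ideas are borrowed. Steering Dantzig's criterion by column scaling is familiar from [9]. Driving an iterated circuit by an exponential counter is the plan of [1] and [6]. Packing logical conditions into the digits of one integer is the usual knapsack device [7], [8].

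## 1.2. Terminology and Motivation

We consider

$$
\text{(P)}\qquad \min \sum_v \mu_v c_v x_v \quad\text{s.t.}\quad \sum_v \mu_v A_v x_v=b,\qquad \sum_{v\in J_j}\mu_v x_v=1\ \ (j=1,\dots,k),\qquad x\ge 0 .
$$

The sets J_j partition the columns into blocks, A_v has one or two components, and μ_v > 0. The factor μ_v multiplies the reduced cost of column v and has no other effect on pivoting. If all μ_v = 1 we speak of *unit blocks*. These are the usual generalized upper bound (GUB) sets.

Arithmetic is exact. A column is *eligible* if its reduced cost is negative. A block is *at v* if v is its only basic column, and is *split* if it has more than one.

The description of PBP in [11, Section 3.4-2] fixes neither the order of the blocks nor the length of a visit. We take a fixed cyclic order. In **PBP(t)** a visit repeatedly enters the block's column of most negative reduced cost, until t pivots have been made or no column of the block is eligible. A *cycle* consists of k consecutive visits.

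A bounded variable 0 ≤ x ≤ u is the two-column block x + x̄ = u. Such a block has at most one nonbasic column, and it prices out after one pivot. If all blocks are of this kind, then t, the scaling and the criterion are irrelevant, and PBP is Cunningham's rule.

All our examples have two large quantities that must decrease together. While one is held in a split block, the other is stored in binary in unsplit blocks, which are not priced during that time. Before their turn comes, the first quantity has been stored in the same way. Thus each pass achieves only a small decrease.

# CHAPTER 2. PROBLEMS WITH ONE COUPLING CONSTRAINT

## 2.1. The Problem

Give each block a *side* σ = ±1. Describe each of its columns by a pair of integers (a_v, r_v), where a_v ≥ 0 is called the *content*. Let U ≥ 1 bound all a_v and |r_v|, and put

$$
A_v=\sigma a_v,\qquad c_v=Ka_v+r_v,\qquad b=\tfrac12,\qquad K=4kU^2 . \tag{2.1}
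$$

The content of a block is Σ a_v μ_v x_v over its columns. The coupling constraint says that side + holds 1/2 more than side −.

A basis has k + 1 columns and at least one in each block. Hence exactly one block is split, between two columns u, u′ of different content. We define:

- the *active side*, which is the side of the split block;
- the *level* y = (r_{u′} − r_u)/(a_{u′} − a_u);
- the *surplus*, which is the content of the split block minus min(a_u, a_{u′}).

**Lemma 1:**

a) Every feasible basis is nondegenerate.

b) On the active side, a column v is eligible if and only if r_v − y a_v is smaller than the same expression for a basic column of its block.

c) On the other side, a column is eligible if its content is smaller than that of its block, and is not eligible if its content is larger.

d) Let a priority order be given on each block, and suppose blocks have at most four columns. The μ_v can be chosen with O(log kU) bits so that the most negative reduced cost in a block always belongs to its eligible column of highest priority.

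**Proof:** Unsplit blocks have integer content. So the content of the split block is half an odd integer and lies strictly between a_u and a_{u′}. This gives a).

Take first all μ_v = 1. If σ is the active side, the price of the coupling row is σ(K + y). Up to a constant for each block, the reduced costs are r_v − y a_v on the active side and r_v + (2K + y)a_v on the other. Since |y| ≤ 2U, we have 2K + y > 2U. This gives b) and c).

These reduced costs are multiples of 1/(a_{u′} − a_u). The nonzero ones therefore have absolute value between 1/U and 3KU. Put M = 4KU², and let the μ_v be 1, M, M², M³ in increasing order of priority. This gives d). ||

When a column v of an unsplit block enters, the content of that block moves toward a_v. The content of the split block changes by an equal amount, in the opposite direction if the two blocks are on the same side, and in the same direction otherwise.

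The pivot ends in one of two ways. Either the entering block reaches v, or the split block reaches one of its two columns and the entering block becomes split. When a column of the split block itself enters, no content changes.

## 2.2. Storing an Integer

Fix s and put

$$
w_i=2^{s-i}\ \ (1\le i\le s),\qquad w_{s+1}=1,\qquad W=2^{s+1}.
$$

The blocks form four consecutive *groups*, indexed by h modulo 4. Put σ_h = (−1)^h. Every block has a column O = (0, 0). Each group ends with *cells* 1, …, s + 1, and cell i has a column F of content w_i. The cells *hold n* if those at F give the binary expansion of n with weights w_1, …, w_s and the others are at O.

**Lemma 2:** Suppose the surplus lies strictly between n and n + 1, where 0 ≤ n < 2^s is an integer. Let the cells of a group on the active side be at O, and let their columns F enter in order. Then:

- when cell i is visited, the split block is the original one or an earlier cell;
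- at the end, the original split block is at its column of lower content, and the cells hold n, except that cell s + 1 is split.

**Proof:** We claim that the surplus is below 2w_i before cell i ≤ s is visited. This holds for i = 1. If the surplus exceeds w_i, the cell fills and the surplus drops by w_i. Otherwise the split block reaches its lower column, and cell i becomes split with the same surplus. In both cases the surplus is now below w_i, which proves the claim.

After cell s the surplus is below 1, so cell s + 1 becomes split. Any earlier cell that became split has returned to O. The full cells are thus those of the greedy binary expansion of n. ||

A *round for h* consists of the visits to groups h, h + 1 and h + 2. It is followed by a round for h + 3 = h − 1.

## 2.3. Visits of Two or More Pivots

Let t ≥ 2. Group h consists of the following blocks, in this order.

| Block | Side | Columns besides O | Priority, highest first |
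|---|---|---|---|
| latch | σ_h | F = (1, 1) | |
| tank | σ_h | F = (W, 0) | |
| pump | σ_h | F = (W, −1), E = (1, −R) | F, E, O |
| relay | −σ_h | as for the pump | F, E, O |
| cell i | σ_h | F = (w_i, (s + 2 − i)w_i) | |

Here R = (s + 2)(W − 1) + 1.

Suppose a tank is split with content z > 1, so that y = 0. Suppose a pump or relay on the active side is then visited at O. Both F and E are eligible, and F enters. The tank empties, and the level becomes −1/W.

Column E is still eligible. It enters and, since z > 1, it replaces O. The level is now s + 2, the surplus is z − 1, and O is not eligible. We say that the block has *fired*.

A round for h *starts with (n, n′)* if:

- in groups h and h − 1 the latch is at F and the pump is at E;
- the cells of these two groups hold n and n′ respectively, except that cell s + 1 of group h − 1 is split with content 1/2;
- the pump of group h + 1 and the relay of group h + 2 are at E;
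- all other blocks are at O.

The coupling constraint holds exactly when n − n′ is 3 for even h and 2 for odd h.

**Lemma 3:** If a round starts with (n, n′) and 5 ≤ n < 2^s, then it makes at least s + 11 pivots, and the next round starts with (n′, n − 5).

**Proof:** By Lemma 1c), nothing happens at an inactive block at O. We omit these visits.

*Group h.* The latch is inactive, so O enters. The split cell of group h − 1 empties first. The latch becomes split with content 1/2 and level 1, and side σ_h is active for the rest of the round.

The tank is eligible and takes this content, giving y = 0. The pump stays at E, its column of least r. Every cell has r_F > 0, so the full cells empty into the tank and the others stay at O. The tank now holds n + 1/2 < W.

*Group h + 1.* The pump is inactive and goes from E to O, leaving n − 1/2 in the tank. The relay is active and fires. The surplus is n − 3/2.

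*Group h + 2.* At level s + 2 the latch is eligible and fills. The tank is eligible and takes the remaining surplus n − 5/2, leaving the relay of group h + 1 at E. The pump fires, giving surplus n − 7/2. The relay is inactive and goes from E to O, giving surplus n − 9/2 > 0.

Column F of cell i is eligible when y > s + 2 − i. This holds whenever the pump or an earlier cell is split. By Lemma 2 the cells come to hold n − 5, cell s + 1 is split, and the pump is at E.

This is the starting position of a round for h − 1. We have counted ten pivots outside the cells and s + 1 in the cells of group h + 2. ||

**Theorem 1:** Let s ≥ 3 and k = 4s + 20. There are a problem (P) with one coupling constraint, and a feasible basis, from which PBP(t) makes at least 2^{k/4−5} nondegenerate pivots for every 2 ≤ t ≤ ∞. Eight blocks have three columns, the others have two, and all coefficients have O(k) bits.

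**Proof:** Start a round for 0 with (2^s − 1, 2^s − 4). The first number falls by at most 3 per round, so Lemma 3 applies at least (2^s − 5)/3 times. Finally, (s + 11)(2^s − 5)/3 ≥ 2^s. ||

## 2.4. Visits of One Pivot

For t = 1 a block cannot fire in a single visit. We use the following groups instead.

| Block | Side | Columns besides O | Priority, highest first |
|---|---|---|---|
| latch | σ_h | F = (2, −6), E = (1, −7) | F, E, O |
| tank | σ_h | F = (W, 0) | |
| relay | −σ_h | F = (W, −2W) | |
| cell i | σ_h | Z = (d_i, −1), F = (w_i, −(i + 2)w_i), E = (e_i, −(s + 3)W) | O, Z, F, E |

The positive integers d_i and e_i may depend on the group. A group is:

- *clear* if all its blocks are at O;
- *loaded with n* if its latch is at F, its cells hold n, and its tank and relay are at O;
- *spent from n* if it is obtained from the loaded position by moving the latch to E, the full cells to E and the other cells to Z.

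Let D_h(n) be the total content of group h when it is spent from n. We require

$$
D_h(n)<2^{s-2}\qquad\text{for all } h \text{ and all } 0\le n<2^s . \tag{2.2}
$$

A round for h *starts with (n, n′, D′)* if:

- group h is loaded with n;
- group h − 1 is loaded with n′, except that its cell s + 1 is split between O and F with content 1/2;
- group h + 1 is spent, with total content D′;
- group h + 2 is clear.

The coupling constraint then reads

$$
n'=n-D'-1\quad(h\text{ even}),\qquad n'=n-D'\quad(h\text{ odd}). \tag{2.3}
$$

**Lemma 4:** Let t = 1. Suppose a round for h starts with (n, n′, D′), where 2^{s−1} ≤ n < 2^s, and put D = D_h(n). Then the round makes 3s + 8 pivots and leaves group h spent from n. The next round starts with

$$
(n',\ n-1-D-D',\ D).
$$

**Proof:** Again we omit visits to inactive blocks at O. By (2.2), n − 1 − D − D′ ≥ 0.

*Group h.* The latch is inactive and at F. Both E and O are eligible, and E enters. The split cell empties first. The latch becomes split between E and F, with surplus 1/2 and level 1. The tank takes this surplus, leaving the latch at E and y = 0.

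At level 0 the columns of a cell are compared by r, and r_O > r_Z > r_F > r_E. A cell at O therefore chooses Z, by priority. A cell at F can only choose E.

All these moves are completed with the tank still split. Its content never exceeds n + 1/2 < W. Cell 1 is full, so from its move onward the tank holds more than 2^{s−1} − D > 0. At the end the tank holds n + 3/2 − D.

*Group h + 1.* The latch is inactive and goes from E to O, its only eligible column. The relay is active and eligible. It takes the whole content of the tank, giving y = −2.

Each cell is inactive and has positive content, so it chooses O. The latch and cells together remove D′ from the active side. The relay is left with n + 3/2 − D − D′ > 2.

*Group h + 2.* For the latch, r_F − y a_F = −2. So F enters and the latch fills, leaving surplus n − 1/2 − D − D′. For the tank the same expression is 2W, so the tank stays at O.

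When cell i is visited with the relay or an earlier cell split, we have −(i + 2) < y ≤ −2. Hence

$$
r_Z-ya_Z\ge 1,\qquad r_F-ya_F<0 .
$$

Thus Z is not eligible and F enters. By Lemma 2 the cells come to hold n − 1 − D − D′, cell s + 1 is split, and the relay of group h + 1 returns to O.

This is the stated starting position. The three groups contributed s + 3, s + 3 and s + 2 pivots. ||

**Theorem 2:** Let s ≥ 5 and k = 4s + 16. There are a problem (P) with one coupling constraint, and a feasible basis, from which PBP(1) makes at least 2^{k/4−4} nondegenerate pivots. Every block has at most four columns, and all coefficients have O(k) bits.

**Proof:** Take all d_i = e_i = 1. Then D_h(n) = s + 2, and (2.2) holds. Start a round for 0 with n = 2^s − 1.

By (2.3) the first number falls by at most s + 3 per round. So Lemma 4 applies at least 2^{s−1}/(s + 3) times, and each round has more than 2(s + 3) pivots. ||

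## 2.5. Observations

1) These problems have only 2^{O(k)} bases. The exponents are therefore best possible up to a constant factor.

2) In both runs each entering column is the unique best in its block. Whenever a block is left for lack of an eligible column, its nonbasic reduced costs are strictly positive. Together with Lemma 1a), this shows that the runs persist under all sufficiently small changes of the costs and coupling coefficients.

# CHAPTER 3. PREDICTING THE PATH

The numbers d_i and e_i allow the decrease in a round to depend on the digits of n. We use the low digits of n as a memory and the high digits as a counter.

## 3.1. Iterating an Affine Function of Digits

Identify an integer 0 ≤ x < 2^L with its binary digits x_0, …, x_{L−1}. A *digit map* is a function

$$
\ell(x)=\alpha+\sum_{i=0}^{L-1}\alpha_i x_i
$$

with integer coefficients and values in [0, 2^L). Necessarily 0 ≤ α < 2^L and |α_i| < 2^L.

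**Lemma 5:** Given a digit map ℓ with L ≥ 4, a number x⁰ and a fixed point x\* of ℓ, it is PSPACE-hard to decide whether some iterate ℓ^m(x⁰) equals x\*.

**Proof:** Take a deterministic polynomial-space machine with a unique accepting configuration, which is its own successor. Compute the successor function by a layered circuit of polynomial size and depth q. Let each gate be the conjunction of two, possibly equal, literals of the preceding layer. Identify the output layer with the input layer, and update all nodes simultaneously.

Each configuration defines a state of this network: put the configuration in the input layer and evaluate the intermediate layers from it. Start from the state of the initial configuration. After m updates, the input layer holds the configuration reached in ⌈m/q⌉ machine steps. So the state of the accepting configuration is fixed, and it is reached exactly when the machine accepts.

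Number the nodes g = 0, 1, …, and represent node g by the digit x_{2g+1}. Write its two literals as affine functions ξ_g, η_g of these digits, and put

$$
\ell(x)=\sum_g 4^g(\xi_g+\eta_g).
$$

Each bracket is 0, 1 or 2. Hence digit 2g + 1 of ℓ(x) is the new value of node g, and ℓ depends only on the digits in odd positions. Let x⁰ represent the initial state, and let x\* be the image under ℓ of a number representing the accepting state. ||

## 3.2. The Path Problem

Following [1], the *path problem* asks whether a run from a given feasible basis passes through a second given basis. Ties are broken by least index.

**Theorem 3:** The path problem for PBP(1) is PSPACE-complete for problems (P) with one coupling constraint and at most four columns per block.

**Proof:** The run can be simulated in polynomial space. For hardness, take ℓ, x⁰ and x\* from Lemma 5, and use the problem of Section 2.4 with s = 4L.

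*Choice of data.* In the odd groups put all d_i = e_i = 1, so that D_h = s + 2. In the even groups choose as follows.

- Among cells 1, …, s, the cell of weight 2^i with i < L gets d = 2^{L+1} and e = 2^{L+1} + 2^i − α_i > 0.
- The other cells among 1, …, s get d = e = 1.
- Cell s + 1 gets d = e = 4^L − (7L + 4 + L·2^{L+1} + α). This is positive because L ≥ 4.

Let x be the remainder of n modulo 2^L. Adding the contents gives

$$
D_h(n)=4^L-(s+3)+x-\ell(x)\qquad(h\text{ even}).
$$

In particular, (2.2) holds.

Start a round for 0 with n = 2^s − 2^L + x⁰ and D′ = s + 2. By Lemma 4, two rounds replace n by n − 4^L − x + ℓ(x). After 2m rounds the first number is therefore

$$
n_m=2^s-2^L-m4^L+\ell^m(x^0). \tag{3.1}
$$

Put T = 2^L. For m ≤ T + 1 the right side of (3.1) is at least 2^{s−1}. By (2.3) the first numbers decrease from round to round. So Lemma 4 does apply throughout the first 2T + 2 rounds.

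*The target basis.* Put n\* = 2^s − 2^L − T·4^L + x\*. Let B\* be the basis in which:

- group 0 is spent from n\*;
- group 1 is clear, except that its relay is split;
- group 2 is clear;
- group 3 is loaded with n\* − s − 3.

By (2.3) and the proof of Lemma 4, this is the basis just after the visit to group 1 in a round for 0 with first number n\*. The problem and both bases can be written down in polynomial time.

Suppose x\* is reached. Then ℓ^T(x⁰) = x\*, so n_T = n\*. Since 2T is divisible by 4, the round that begins after 2T rounds is a round for 0. It passes through B\*.

Conversely, suppose the run passes through B\*. At B\* side + has content n\* − s − 1/2. After 2T + 2 rounds it has content

$$
n_{T+1}+2<n^*-4^L+2^L+2,
$$

which is smaller by more than 1. By the coupling constraint the same is true of side −. The objective differs from K times the total content by at most kU, so it is then below its value at B\*. Hence B\* occurs within the first 2T + 2 rounds.

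In those rounds, the relay of group 1 is split only during a round for 0, when group 0 is spent from some n_m. Thus n_m = n\*, and ℓ^m(x⁰) = x\* by (3.1). ||

# CHAPTER 4. GUB BLOCKS AND BOUNDED VARIABLES

## 4.1. One Coupling Constraint

Call a problem with one coupling constraint *generic* if:

- its feasible bases are nondegenerate;
- the A_v within each block are distinct;
- the slopes (c_v − c_u)/(A_v − A_u), taken over all pairs of columns that share a block, are distinct.

**Theorem 4:** Consider a generic problem with one coupling constraint, unit blocks and N columns. From any feasible basis, PBP(∞) reaches an optimal basis within 2N + 1 cycles and 3N² pivots.

**Proof:** Draw column v as the point (A_v, c_v). Call the edges of the lower convex hull of a block its *pieces*. At coupling price π, the entering column minimizes c_v − πA_v in its block and so is a vertex of this hull.

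A visit leaves the block at a hull vertex or split on a piece. Until its next visit the block can move only along that piece. After the first cycle, therefore, all blocks are in such positions between visits, and π is then the slope of a piece.

From then on a visit to the split block does nothing. An unsplit block moves toward its minimizing vertex. If it arrives, the visit ends with π unchanged. Otherwise it becomes split. Further pivots then keep its abscissa fixed, and it ends on a piece between its old vertex and the minimizing one. Consequently:

> (\*) If a visit begins at price π, a block moving right enters only pieces of slope below π, and a block moving left enters only pieces of slope above π.

Fix a moment between visits after the first cycle. Let π₀ be the least price that occurs between visits from that moment on. It is the slope of a piece S of some block j. We claim that after two more cycles either the basis is optimal or π₀ never recurs between visits.

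Once block j is at or beyond the right end of S, it cannot return to S. By (\*) that would need a price below π₀.

Suppose j is at or before the left end of S. Its next visit begins at a price above π₀, so its minimizing vertex is at or beyond the right end of S. The visit cannot end on a piece of slope below π₀. So within one cycle j is split on S or has passed S.

While j is split on S, a block moving right cannot become split, by (\*) and the choice of π₀. A block that moves left and becomes split pushes j to the right end of S. If j remains split for a whole cycle, every block is at its minimizer for π₀, and the basis is optimal. This proves the claim. There are fewer than N pieces, which gives the bound on cycles.

Consider a block with q columns. Its first visit takes at most q² pivots, since no basis repeats. In later visits, every pivot after the first enters a hull vertex strictly between the two basic ones, so there are at most q pivots. The total is at most N² + 2N·N. ||

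Two-column blocks can be rescaled to unit blocks without changing the run, and for them t is irrelevant. For generic problems, then, the three-column blocks in Theorem 1 are necessary. When t = ∞, so is the scaling.

## 4.2. Two Coupling Constraints

### 4.2-1 The Problem

Now every block is a bounded variable. Group h begins with a *switch* z_h ∈ [0, 2], of sign σ_h. The following *containers* come next, all on side σ_h. Each has an upper bound u and a *rank* ρ.

| Container | Upper bound u | Rank ρ |
|---|---|---|
| latch | 1 | 1 |
| tank | W | 0 |
| cell i (i = 1, …, s + 1) | w_i | i |

There are k = 4s + 16 blocks. Let j range over the containers, write σ(j) for the side of j, and put ε = 1/(2Σρ_j u_j). Then ερ_j ≤ 1/8. The problem is

$$
\min\sum_j x_j\quad\text{s.t.}\quad
\sum_j\sigma(j)x_j-\tfrac14\sum_h\sigma_hz_h=\tfrac12,\qquad
-\varepsilon\sum_j\rho_jx_j+\sum_h z_h=1 . \tag{4.1}
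$$

We use the usual language of bounded variables. A variable is *basic* if its block is split. It is eligible at zero if its reduced cost is negative, and at its upper bound if its reduced cost is positive.

**Lemma 6:** Every feasible basis of (4.1) is nondegenerate. It has one basic container and one basic switch, and the other switches are zero.

Let the basic container have side σ and rank ρ, and let the basic switch have sign τ. Put θ = στ and Δ = 1 − θερ/4 > 0. Then:

a) A container of side σ′ and rank ρ′ has reduced cost

$$
\bigl(1-\sigma\sigma'+\theta\varepsilon(\rho'-\rho)/4\bigr)/\Delta .
$$

b) A switch of sign τ has reduced cost 0. A switch of sign −τ has reduced cost −θ/(2Δ).

c) An entering switch replaces the basic switch, and the basic container keeps its integer part.

d) When a container enters, the switch stays basic. The sum of the entering and basic containers, or their difference if they are on opposite sides, stays strictly between the same two consecutive integers.

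**Proof:** At every feasible point the two equations give

$$
1\le\sum_h z_h\le\tfrac32,\qquad \tfrac18\le\sum_j\sigma(j)x_j\le\tfrac78 .
$$

All bounds are integers, so some container is strictly between its bounds. The same holds for some switch, and no switch can reach 2. This gives the form of the bases. Applied along an edge, the same inequalities give c) and d).

The prices of the two rows are σ/Δ and θ/(4Δ). Substitution gives a) and b). ||

Thus containers on the side opposite the basic one have positive reduced cost. On the same side the sign is that of θ(ρ′ − ρ). By d), Lemma 2 remains valid, since its proof uses only the integer part of the surplus.

### 4.2-2 The Run

A round for h *starts with (n, n′)* if:

- the basic switch has sign σ_h, and the basic container is cell s + 1 of group h − 1;
- the latches of groups h and h − 1 are full;
- the full cells of these two groups have totals n and n′ respectively;
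- all other containers are zero.

**Lemma 7:** If 1 ≤ n ≤ 2^s, the round makes at least s + 5 pivots, and the next round starts with (n′, n − 1).

**Proof:** *Group h.* The switch is basic or has reduced cost zero. The latch is on the side opposite the basic cell, so it enters downward. The two decrease together and their difference stays in (0, 1). Hence the cell empties and the latch becomes basic. Now θ = 1.

The tank has smaller rank, so it enters and replaces the latch, which empties. Every cell then has positive reduced cost. The full cells empty, and the tank lies in (n, n + 1).

*Group h + 1.* The switch is eligible and enters, giving θ = −1. The containers are zero and on the opposite side, so they stay.

*Group h + 2.* The switch has positive reduced cost. The latch has negative reduced cost and fills, leaving the basic tank in (n − 1, n). The tank of this group has reduced cost zero.

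Each cell has larger rank than the basic tank and all earlier cells, so each is eligible in turn. By Lemma 2 the cells come to hold n − 1, with cell s + 1 basic. The basic switch has sign σ_{h+1} = σ_{h−1}, as required. ||

Step 1 of the CCA optimizes each block without the coupling constraints. We present the objective of (4.1) after subtracting (1 − ε/2) times the first row and adding the second. This changes no reduced cost at any basis of (4.1). Phase 1 minimizes the sum of two artificial variables, which are discarded when they leave the basis. Pricing begins at z_0.

**Theorem 5:** For s ≥ 1 and k = 4s + 16, the CCA with cyclic pricing makes more than k·2^{k/4−5} pivots on this problem. This holds for every t, every scaling of the block columns and every criterion for choosing among the eligible columns of a block.

**Proof:** The presented cost of a container on side + is ε(1/2 − ρ). All other presented costs are positive. Step 1 therefore fills the latches and cells of groups 0 and 2, giving content 2^s + 1 in each group. Everything else is zero.

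The artificial variables have coefficient −1 in the first row and +1 in the second. The Phase 1 prices are (−1, 1). The switch z_0 has reduced cost −5/4 and replaces the second artificial. The prices become (−1, −1/4). Containers now have reduced cost σ(j) − ερ_j/4, and z_1 has reduced cost 1/2.

Consequently group 0 empties and z_1 stays at zero. The latch of group 1 fills. Its tank enters and replaces the first artificial, which ends Phase 1.

By Lemma 6 the tank lies in (2^s − 1, 2^s), and θ = −1. The cells of group 1 then store 2^s − 1, as in Lemma 7. At least s + 5 pivots have been made so far.

A round for 2 now starts with (2^s, 2^s − 1), and Lemma 7 applies 2^{s+1} − 1 times. The total is at least (s + 5)2^{s+1} > k·2^{k/4−5}. The last assertion holds because all blocks have two columns. ||

**Proposition 1:** Write the blocks as x + x̄ = u. From the same start, choosing the most negative reduced cost over all blocks solves the problem in at most 4k pivots.

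**Proof:** The first pivot enters z_0 or z_2. After it the prices remain (−1, −1/4) until Phase 1 ends. No switch is eligible and each container moves at most once, so Phase 1 takes at most k pivots.

In Phase 2, suppose some container on the side opposite the basic one is full. By Lemma 6 one such container is chosen. It and the basic container decrease until one is empty, so the number of nonempty containers falls.

After at most k such pivots the opposite side is empty, and then Σx_j < 1. This inequality persists. It forces all nonbasic containers to be zero and the basic one to be on side +. There are at most 4(k/2) such bases, and none repeats. ||

## 4.3. Observations

1) Theorem 5 covers the ratio pricing variant of [11, Section 4.1-5], which is meant to leave few iterations for Phase 2. Here Phase 1 ends within the first cycle, and Phase 2 is exponential.

2) Pricing fixed sections of p blocks together does not remove the difficulty for constant p. Follow each block of (4.1) by p − 1 variables with positive cost and zero coupling coefficients. These are never eligible, and the run is unchanged.

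# CHAPTER 5. CONCLUSIONS

A small Working Basis and small block bases make an iteration cheap, but they give no polynomial bound on the number of iterations under cyclic Partial Block Pricing. With scaled columns, one coupling constraint permits exponential runs for every limit on the length of a visit. For visits of one pivot it also makes the path problem PSPACE-complete.

Normalizing the blocks and pricing each one out restores a quadratic bound for generic problems with one coupling constraint. With two, no change of scaling, visit length or criterion within the block can do so. A polynomial guarantee must then come from the way the blocks themselves are selected.

We have not settled the case of one coupling constraint with unit blocks and finite t. Our lower bounds also do not address random or adaptive orders of the blocks.
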